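\documentclass[oneside,english]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title[Accuracy of randomized tensor ID]{The Worst-Case Accuracy of Tensor
Interpolative Decomposition via Real Random Projections}
\author{Claude}
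\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how much accuracy can be lost by the randomized tensor
Interpolative Decomposition (tensor ID) of Biagioni, Beylkin and Beylkin.
This algorithm selects $k$ of the $r$ terms of a separated representation in
dimension $d$ from their projections onto real random rank-one tensors.
Suppose that it uses between $k$ and $2k$ Gaussian projections and a strong
rank-revealing QR factorization, and let $d,r\to\infty$ with $r\ge3k$ and
$\log r=o(d)$. We show that the logarithm of its worst-case error factor has
order $\sqrt{d\log r}+k\log(ed/k)$ for $k\le d$, and order $d$ for $k\ge d$.
Thus the factor is subexponential in the dimension if and only if $k=o(d)$.
When $k=o(d)$ and the second term dominates, the factor is
$(d/k)^{(1/2+o(1))k}$.

The lower bounds come from explicit examples. The matching upper bound rests
on an inequality for sums of rank-one tensors that is unaffected by
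cancellation between the terms. We also show that every fixed non-Gaussian
distribution with zero mean, unit variance and finite logarithmic moment
leads to an exponential loss on a representation with just two terms.
\end{abstract}

\maketitle

\section{Introduction}

Computations with functions of many variables can often be carried out on
short sums of products of univariate functions \cite{BM02,BM05}. After
discretization, such a separated representation is a Canonical Tensor
Decomposition (CTD),
\begin{equation}
\cU=\sum_{l=1}^{r}\sigma_l\,\cU^{(l)},\qquad
\cU^{(l)}=\bigotimes_{j=1}^{d}\bu_j^{(l)},\label{eq:ctd}
\end{equation}
with unit vectors $\bu_j^{(l)}\in\R^{M_j}$ and $s$-values $\sigma_l>0$. Since
arithmetic increases the number of terms, it has to be reduced repeatedly.
Biagioni, Beylkin and Beylkin \cite{BBB} proposed to keep $k$ of the terms,
chosen by applying a matrix Interpolative Decomposition (ID) to the inner
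products of all terms with slightly more than $k$ random rank-one tensors.
They observed that standard arguments ask for exponentially many projections,
that the method performs much better in experiments, and that the choice of
distribution seems to matter little. They left its justification open.

In this paper we find the worst-case behavior of their algorithm in high
dimensions. It is governed by two effects. First, the projection of a single
term is a product of $d$ random numbers, so that the largest of $r$
projections can exceed a typical one by a factor
$\exp(\Theta(\sqrt{d\log r}))$. Second, real rank-one projections can make
$k$ nearly dependent terms appear independent. This costs a factor of about
$(d/k)^{k/2}$ for $k\ll d$, and an exponential factor once $k$ is
proportional to $d$. We prove that these two effects account for the entire
loss, up to a constant in the exponent.

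\subsection{Definitions and notation}

We keep the notation of \cite{BBB}. All tensors are real, and
$\ip{\cdot}{\cdot}$ and $\|\cdot\|_F$ are the Frobenius inner product and
norm. We identify tensors with vectors in $\R^N$, $N=\prod_jM_j$, and
associate with (\ref{eq:ctd}) the $N\times r$ matrix $U$ with columns
$\sigma_l\,\cU^{(l)}$. The singular values of a matrix $A$ are
$\tau_1(A)\ge\tau_2(A)\ge\cdots$, continued by zeros, and $\be_1,\be_2,\dots$
are the coordinate vectors.

A \emph{Gaussian probe} is a tensor $\cR=\bigotimes_{j=1}^d\bg_j$ whose
factors are independent standard normal vectors. The letter $G$ denotes a
standard normal variable, and
\[
\nu=\E\log|G|=-\tfrac12(\gamma+\log2),
\]
where $\gamma$ is Euler's constant. Logarithms are natural. We write
$a\asymp b$ if $a/b$ lies between two positive absolute constants for all
large $d$.

\subsection{The error factor of randomized tensor ID}

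Let $A$ have $r>k$ columns and set $f=\sqrt{4k(r-k)+1}$. By a \emph{rank-$k$
ID} of $A$ we mean a skeleton $A_c$ of $k$ of its columns together with a
$k\times r$ matrix $P$, which equals the identity on the skeleton indices and
has entries bounded by $2$ in absolute value, such that
\begin{align}
\|A-A_cP\|_2&\le f\,\tau_{k+1}(A),\label{eq:id1}\\
\tau_k(A_c)&\ge\tau_k(A)/f.\label{eq:id2}
\end{align}
The strong rank-revealing QR factorization of Gu and Eisenstat \cite{GE}
provides such a decomposition. Note that $\|P\|_2\le f$.

Randomized tensor ID \cite[Algorithm~3]{BBB} draws $\ell\ge k$ independent
probes, which we regard as the rows of an $\ell\times N$ matrix $\Omega$. It
forms $Y=\Omega U$, computes a rank-$k$ ID $Y_cP$ of $Y$, and returns the sum
$\cU_k$ of the columns of $U_cP$. Here $U_c$ has the same column indices as
$Y_c$. Our results hold for every rule of choosing the ID of $Y$. The probes
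are Gaussian unless stated otherwise.

We define the \emph{error factor} $\Lambda=\Lambda(d,k,\ell,r)$ as the
infimum of the numbers $\lambda$ such that
\[
\Pr\left\{\|\cU-\cU_k\|_F\le\lambda\,\tau_{k+1}(U)\right\}\ge\tfrac12
\]
for every CTD in dimension $d$ with more than $k$ and at most $r$ terms, and
with arbitrary sizes $M_j$. An ID of $U$ itself would achieve the factor
$\sqrt r f$ in any dimension. Thus any growth of $\Lambda$ beyond a power of
$r$ is caused by the projection. Our main result is the following.

\begin{thm}\label{thm:main}
Let $d\to\infty$, and let $k$, $\ell$ and $r$ depend on $d$ so that
\begin{equation}
k\le\ell\le2k,\qquad r\ge3k,\qquad r\to\infty,\qquad\log r=o(d).
\label{eq:regime}
\end{equation}
Then, with $k_*=\min\{k,d\}$,
\begin{equation}
\log\Lambda\asymp\sqrt{d\log r}+k_*\log\frac{ed}{k_*}.\label{eq:main}
\end{equation}
In particular, $\Lambda=e^{o(d)}$ if and only if $k=o(d)$. In addition,
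\begin{enumerate}
\item if $k=r^{o(1)}$ and $k\log d=o(\sqrt{d\log r})$, then
\[
\log\Lambda=\left(\frac\pi2+o(1)\right)\sqrt{d\log r};
\]
\item if $k=o(d)$ and $\sqrt{d\log r}=o(k\log(d/k))$, then
\[
\log\Lambda=\left(\frac12+o(1)\right)k\log\frac dk;
\]
\item if $k\ge d$, then
$2^{d/2-o(d)}\le\Lambda\le(2e^{\gamma})^{d/2+o(d)}$.
\end{enumerate}
\end{thm}

For instance, consider the reduction of $r=k^2$ terms to $k$, the case used
for the cost estimates in \cite{BBB}, and let $k=\lceil d^{a}\rceil$. Then
$\log\Lambda\asymp\sqrt{d\log d}$ for $0<a<1/2$,
$\log\Lambda\sim\frac{1-a}2d^a\log d$ for $1/2\le a<1$, and
$\log\Lambda\asymp d$ for $a\ge1$.

\subsection{Contributions and relationship to prior work}

The matrix $\Omega$ is now usually called a Khatri--Rao sketch. The available
guarantees treat arbitrary subspaces and are exponential in $d$. Cama\~no,
Epperly, Meyer and Tropp \cite[Theorem~5.2]{CEMT} show that $\mathcal O(k)$
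Gaussian probes shrink the vectors of a $k$-dimensional subspace by at most a
factor $C^d$, which yields error factors $C^d$ in low rank approximation.
This is the closest earlier result. Embeddings with small distortion are
obtained in \cite{SVB} and, with $2^{\mathcal O(d)}k\log^{d+1}(2k)$ probes,
in \cite{BeMu}. Malik and Becker \cite{MaBe} analyze a variant of tensor ID
based on TensorSketch, using on the order of $3^dk^2$ projections. Spans of
rank-one tensors are treated in \cite{INRZ} for modewise embeddings, under an
incoherence assumption that excludes nearly dependent terms. Sketches whose
rows have higher separation rank can avoid the exponential dependence
\cite{AKK,CDF}, and our lower bounds do not concern them.

Exponential lower bounds for rank-one queries are known for estimating traces
and norms \cite{MSW}. They exploit the fact that a rank-one probe typically
shrinks a rank-one tensor exponentially, by the factor $e^{\nu d}$ in the
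Gaussian case. This fact alone does not harm tensor ID, since multiplying $Y$
by a constant does not change its ID. What matters is whether different
combinations of the terms are shrunk by different amounts.

To our knowledge, the literature contains neither a subexponential upper
bound nor a superpolynomial lower bound for the algorithm of \cite{BBB}.
Theorem~\ref{thm:main} gives both. We also examine three natural ways of
improving the algorithm.
\begin{itemize}
\item \emph{More projections.} For $d\le k\le\ell\le e^{d/300}$ the loss
remains exponential (Remark~\ref{rem:over}).
\item \emph{Another distribution.} Among fixed distributions with zero mean,
unit variance and finite logarithmic moment, only the Gaussian avoids an
exponential loss for $k=1$ and $r=2$ with $e^{o(d)}$ probes
(Theorem~\ref{thm:law}). All three non-Gaussian choices in \cite{BBB} incur
such a loss.
\item \emph{Another design of the probes.} Every sketch with $\ell$ real
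rank-one rows, independent or not, distorts the span of some $k\le d$
rank-one tensors by a factor $(d/5k)^{(k-1)/2}$, up to a correction
$\exp(\mathcal O(\sqrt{d\log2\ell}+\log2\ell))$ (Theorem~\ref{thm:any}).
\end{itemize}
We do not determine the base of the exponential in
Theorem~\ref{thm:main}(3). Our lower bounds become effective only for large
$d$, so they are consistent with the experiments in \cite{BBB}, where
$d\le20$.

Section~\ref{sec:prelim} collects standard estimates. We prove the upper
bound in Section~\ref{sec:upper}. Section~\ref{sec:examples} contains the
examples and completes the proof of Theorem~\ref{thm:main}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Products of Gaussian variables}

For $s>-1$, let
\[
\mu(s)=\E|G|^s=\frac{2^{s/2}}{\sqrt\pi}\,\Gamma\Bigl(\frac{1+s}2\Bigr).
\]

\begin{lem}\label{lem:tails}
Let $L>0$.
\begin{enumerate}
\item If $Z$ is a product of $d$ independent standard normal variables, then
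\[
\Pr\left\{|Z|>\exp\bigl(\nu d+\tfrac\pi2\sqrt{dL}\bigr)\right\}\le e^{-L}.
\]
\item If $Z$ is any random variable with $\E|Z|^{-s}\le K\mu(-s)^d$ for
$0<s\le1/2$, then
\[
\Pr\left\{|Z|<\exp\bigl(\nu d-3\sqrt{dL}-2L\bigr)\right\}\le Ke^{-L}.
\]
\end{enumerate}
\end{lem}

\begin{proof}
We have $(\log\mu)'(0)=\nu$ and $(\log\mu)''(s)=\sum_{n\ge0}(2n+1+s)^{-2}$.
This sum is at most $\pi^2/8$ for $s\ge0$ and at most $9/2$ for $s\ge-1/2$.
In the first case, Markov's inequality gives
\[
\Pr\{|Z|>e^{\nu d+t}\}\le\exp(-st+\pi^2s^2d/16),
\]
and we take $s=8t/(\pi^2d)$. In the second case it gives
\[
\Pr\{|Z|<e^{\nu d-t}\}\le K\exp(-st+9s^2d/4),
\]
and we take $t=3\sqrt{dL}+2L$ and $s=\min\{\frac12,\frac23\sqrt{L/d}\}$.
\end{proof}

Part (1) applies to the projection of any unit rank-one tensor. To see that
it is sharp we use the moderate deviation principle
\cite[Theorem~3.7.1]{DZ}. It states that if $S_d$ is a sum of $d$ independent
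copies of a centered variable with variance $v>0$ and a finite moment
generating function near zero, and if $L\to\infty$ with $L=o(d)$, then for
fixed $x>0$
\begin{equation}
\Pr\{S_d\ge x\sqrt{dL}\}=\exp\bigl(-(x^2/(2v)+o(1))L\bigr).\label{eq:mdp}
\end{equation}
For the variable $\log|G|-\nu$ we have $v=\pi^2/8$.

\subsection{Lower bounds for projections}

The next lemma says that rank-one tensors are the ones shrunk the most.
Related small ball estimates appear in \cite{HP,CEMT}.

\begin{lem}\label{lem:neg}
Let $0<s<1$. For a nonzero matrix $A$ and a standard normal vector $\bg$,
\begin{equation}
\E\|A\bg\|_2^{-s}\le\mu(-s)\|A\|_F^{-s}.\label{eq:onestep}
\end{equation}
Consequently, $\E|\ip{\cR}{\cT}|^{-s}\le\mu(-s)^d\|\cT\|_F^{-s}$ for every
tensor $\cT\neq0$.
\end{lem}

\begin{proof}
By the singular value decomposition, $\|A\bg\|_2^2/\|A\|_F^2$ is a convex
combination of squares of standard normal variables. Since $x^{-s/2}$ is
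convex, (\ref{eq:onestep}) follows. For the second claim, contract $\cT$ with
one factor of $\cR$ at a time and apply (\ref{eq:onestep}) conditionally.
\end{proof}

If a matrix $X$ has $k$ rows, and $h_i>0$ is the distance from row $i$ to the
span of the others, then
\begin{equation}
\tau_k(X)^{-2}\le\operatorname{tr}(XX^*)^{-1}=\sum_{i=1}^kh_i^{-2}.
\label{eq:nsm}
\end{equation}
The equality is the negative second moment identity \cite[Lemma~A.4]{TV}.

\begin{lem}\label{lem:smin}
Suppose that $A$ is an $N\times k$ matrix such that
\begin{equation}
\E|\ip{\cR}{A\bc}|^{-s}\le\mu(-s)^d\qquad
\text{for all unit }\bc\in\R^k\text{ and }0<s\le\tfrac12.\label{eq:hyp}
\end{equation}
If $\ell\ge k$ and $L>0$, then with probability at least $1-ke^{-L}$,
\[
\tau_k(\Omega A)\ge\exp\bigl(\nu d-3\sqrt{dL}-2L\bigr).
\]
\end{lem}

\begin{proof}
Let $X$ consist of the first $k$ rows of $\Omega A$. Condition on all its
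rows except row $i$, and choose a unit vector $\bc$ orthogonal to them. Then
(\ref{eq:hyp}) gives $\E h_i^{-s}\le\mu(-s)^d$. By (\ref{eq:nsm}),
$\tau_k(\Omega A)^{-s}\le\sum_ih_i^{-s}$, and Lemma~\ref{lem:tails}(2)
applies with $K=k$.
\end{proof}

By Lemma~\ref{lem:neg}, every matrix with orthonormal columns satisfies
(\ref{eq:hyp}).

\section{Error estimates for randomized tensor ID}\label{sec:upper}

\subsection{Projections of a sum with cancellation}

The residuals in a tensor ID are small tensors written as sums of large
terms. To estimate their projections we need a bound in terms of the norm of
the sum, in which the coefficients do not appear.

\begin{thm}\label{thm:key}
Let $k\ge1$, let $\cU^{(1)},\dots,\cU^{(k+1)}$ be unit rank-one tensors, and
let $\cT$ lie in their span. For $0<p<1$ set $q=2/(2-p)$ and
$c_p=1/\cos(\pi p/2)$. Then
\begin{equation}
\E\left(\frac{|\ip{\cR}{\cT}|}{\max_l|\ip{\cR}{\cU^{(l)}}|}\right)^{p}
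\le(k+1)\left[e\Bigl(1+c_p^{\,q}\,\frac dk\Bigr)\right]^{k/q}\|\cT\|_F^p.
\label{eq:key}
\end{equation}
\end{thm}

The proof removes one direction at a time. Contracting with a vector
orthogonal to a factor of one term deletes that term, as in the substitution
method of algebraic complexity \cite{BCS}, and at most $k$ terms can be
deleted. The difficulty is to decide which term to delete. A fixed choice
does not compare well with the denominator in (\ref{eq:key}), while a choice
that depends on the probe destroys independence. We therefore average over
all choices, using weights that are carried along in the induction.

\begin{lem}\label{lem:weights}
Let $p$, $q$ and $c_p$ be as above, let $\lambda>1$, and set
\[
B=\Bigl(1+\frac{c_p^{\,q}}{\lambda^q-1}\Bigr)^{1/q}.
\]
For any $n\ge1$ unit rank-one tensors $\cU^{(l)}$ in dimension $d$, any $\cT$
in their span and any weights $w_1,\dots,w_n>0$,
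\begin{equation}
\E\left[|\ip{\cR}{\cT}|^p\min_{l}\frac{w_l}{|\ip{\cR}{\cU^{(l)}}|^p}\right]
\le B^d\lambda^{n-1}\|\cT\|_F^p\sum_{l=1}^nw_l.\label{eq:weights}
\end{equation}
\end{lem}

\begin{proof}
We use induction on $d$, for all $n$ and all weights simultaneously. For
$d=0$ the tensors are scalars, $\cR=\cU^{(l)}=1$, and the claim follows from
$\min_lw_l\le\sum_lw_l$.

For $d\ge1$ write $\cR=\bg\otimes\cR'$, $\cU^{(l)}=\bu_l\otimes\cV^{(l)}$ and
$\cT=\sum_la_l\,\cU^{(l)}$. Denote the contraction of $\cT$ with a vector
$\bx$ in the first direction by
\[
\cT(\bx)=\sum_{l=1}^na_l\ip{\bx}{\bu_l}\cV^{(l)}.
\]
Fix $\bg$ with $\ip{\bg}{\bu_l}\ne0$ for all $l$, as is the case almost
surely, and define
\[
w_l'=\frac{w_l}{|\ip{\bg}{\bu_l}|^p},\qquad W'=\sum_lw_l',\qquad
Q(\cS)=\E_{\cR'}\left[|\ip{\cR'}{\cS}|^p
\min_l\frac{w_l'}{|\ip{\cR'}{\cV^{(l)}}|^p}\right].
\]
The left side of (\ref{eq:weights}) equals $\E_{\bg}Q(\cT(\bg))$. The
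function $Q$ is homogeneous of degree $p$, and it is subadditive because
$p<1$. Suppose that $\cS$ lies in the span of $n-i$ of the tensors
$\cV^{(l)}$, where $0\le i<n$. Restricting the minimum to these $n-i$ indices
can only increase it, so the induction hypothesis gives
\begin{equation}
Q(\cS)\le B^{d-1}\lambda^{n-1-i}\,W'\,\|\cS\|_F^p.\label{eq:ih}
\end{equation}

Now fix $l$. Apply the Gram--Schmidt process to $\bu_1,\dots,\bu_n$, starting
with $\bu_l$ and skipping dependent vectors. This gives an orthonormal basis
$\bq_{l,0}=\bu_l,\ \bq_{l,1},\dots$ of their span, which does not depend on
$\bg$. The vector $\bq_{l,i}$ is orthogonal to at least $i$ of the vectors
$\bu_1,\dots,\bu_n$. Hence $\cT(\bq_{l,i})$ lies in the span of $n-i$ of the
tensors $\cV^{(1)},\dots,\cV^{(n)}$. With $t_{l,i}=\|\cT(\bq_{l,i})\|_F$, we
have
\[
\cT(\bg)=\sum_i\ip{\bg}{\bq_{l,i}}\,\cT(\bq_{l,i}),\qquad
\sum_it_{l,i}^2=\|\cT\|_F^2.
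\]
Subadditivity and (\ref{eq:ih}) yield
\[
Q(\cT(\bg))\le B^{d-1}\lambda^{n-1}\,W'S_l,\qquad
S_l=\sum_i\lambda^{-i}\,|\ip{\bg}{\bq_{l,i}}|^p\,t_{l,i}^p.
\]
This holds for every $l$, and the left side does not depend on $l$. Averaging
with the weights $w_l'/W'$, we obtain
\begin{equation}
Q(\cT(\bg))\le B^{d-1}\lambda^{n-1}\sum_{l=1}^nw_l'S_l.\label{eq:avg}
\end{equation}

It remains to integrate over $\bg$. For $i\ge1$, the ratio
$\ip{\bg}{\bq_{l,i}}/\ip{\bg}{\bu_l}$ is a standard Cauchy variable, whose
absolute moment of order $p$ is $c_p$. For $i=0$ it equals one. By H\"older's
inequality with the conjugate exponents $q$ and $2/p$,
\begin{align*}
\E_{\bg}[w_l'S_l]
&=w_l\Bigl(t_{l,0}^p+c_p\sum_{i\ge1}\lambda^{-i}t_{l,i}^p\Bigr)\\
&\le w_l\Bigl(1+c_p^{\,q}\sum_{i\ge1}\lambda^{-qi}\Bigr)^{1/q}\|\cT\|_F^p
\le w_lB\|\cT\|_F^p.
\end{align*}
Together with (\ref{eq:avg}), this completes the induction.
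\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:key}]
Take $n=k+1$, $w_l=1$ and $\lambda^q=1+c_p^{\,q}d/k$ in
Lemma~\ref{lem:weights}. Then $B^d=(1+k/d)^{d/q}\le e^{k/q}$, which gives
(\ref{eq:key}).
\end{proof}

For $1\le k\le d$, define
\[
H(d,k)=\left(e^5\sqrt{\frac dk}\,\log\frac{e^2d}k\right)^{k}.
\]

\begin{cor}\label{cor:key}
In the setting of Theorem~\ref{thm:key}, let $k\le d$ and $0<\eta<1$. With
probability at least $1-\eta$,
\[
|\ip{\cR}{\cT}|\le\Bigl(\frac{k+1}\eta\Bigr)^2H(d,k)\,\|\cT\|_F\,
\max_l|\ip{\cR}{\cU^{(l)}}|.
\]
\end{cor}

\begin{proof}
Let $t=\log(e^2d/k)\ge2$ and $p=1-1/t\ge1/2$. Then
$c_p=1/\sin(\pi/(2t))\le t$ and $q<2$, so the expression in square brackets
in (\ref{eq:key}) is at most $t^2e^t$. Since $1/(pq)=1/2+1/(t-1)$, we have
\[
\frac{k}{pq}\,(t+2\log t)\le k\Bigl(\frac t2+\log t+4\Bigr)=\log H(d,k).
\]
The claim follows from Markov's inequality and $1/p\le2$.
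\end{proof}

\subsection{The error of tensor ID}

\begin{thm}\label{thm:upper}
Let $\cU$ be a CTD with $r>k$ terms, let $\ell\ge k$ and $0<\delta<1$. With
probability at least $1-\delta$, every rank-$k$ ID of $Y$ satisfies
\[
\frac{\|\cU-\cU_k\|_F}{\sqrt r}\le\|U-U_cP\|_2\le
\Bigl(\frac{2\ell r}\delta\Bigr)^{C}K\,e^{3\sqrt{d\log(3k/\delta)}}\,
\tau_{k+1}(U),
\]
where $C$ is an absolute constant. For $k\le d$ we may take
\[
K=H(d,k)\exp\Bigl(\frac\pi2\sqrt{d\log(3\ell r/\delta)}\Bigr),
\]
and for any $k$ we may take $K=(2e^\gamma)^{d/2}$.
\end{thm}

\begin{proof}
The first inequality holds because $\cU-\cU_k$ is the sum of the columns of
$U-U_cP$. For the second, fix a rank-$k$ ID of $U$ itself and write
$U=U_0+\Delta$, where $U_0$ is the approximation and
$\|\Delta\|_2\le f\tau_{k+1}(U)$. The range of $U_0$ has dimension at most
$k$, and each column of $\Delta$ lies in the span of $k+1$ of the tensors
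$\cU^{(l)}$.

Apply Lemma~\ref{lem:smin} to an orthonormal basis of the range of $U_0$,
with $L=\log(3k/\delta)$. With probability at least $1-\delta/3$, every $\cT$
in this range satisfies
\begin{equation}
\|\Omega\cT\|_2\ge\alpha\|\cT\|_F,\qquad
\alpha=e^{\nu d}\,e^{-3\sqrt{dL}-2L}.\label{eq:alpha}
\end{equation}
We claim that, with probability at least $1-2\delta/3$,
\begin{equation}
\|\Omega\Delta\|_2\le\beta\|\Delta\|_2,\qquad
\beta=e^{\nu d}K\sqrt{\ell r}\,\Bigl(\frac{3(k+1)\ell r}\delta\Bigr)^2.
\label{eq:beta}
\end{equation}
For the first choice of $K$, apply Corollary~\ref{cor:key} to each of the
$\ell r$ entries of $\Omega\Delta$, and Lemma~\ref{lem:tails}(1) to each of
the $\ell r$ projections of the tensors $\cU^{(l)}$, all with failure
probability $\delta/(3\ell r)$. Then bound $\|\Omega\Delta\|_2$ by
$\sqrt{\ell r}$ times the largest entry. For the second choice we have
$e^{\nu d}K=1$, and (\ref{eq:beta}) follows from Markov's inequality and
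$\E\|\Omega\Delta\|_F^2=\ell\|\Delta\|_F^2\le\ell r\|\Delta\|_2^2$.

The rest is the usual perturbation argument for randomized IDs
(cf.~\cite{MRT}). Let $J$ be the $r\times k$ matrix that selects the skeleton
of $Y$, and let $E=I-JP$. Then $\|E\|_2\le2f$, $YE=Y-Y_cP$ and $UE=U-U_cP$.
Since $\Omega U_0$ has rank at most $k$, (\ref{eq:id1}) and (\ref{eq:beta})
give $\|YE\|_2\le f\tau_{k+1}(Y)\le f\beta\|\Delta\|_2$. By (\ref{eq:alpha}),
\[
\alpha\|U_0E\|_2\le\|\Omega U_0E\|_2
\le\|YE\|_2+\|\Omega\Delta\|_2\|E\|_2\le3f\beta\|\Delta\|_2.
\]
Therefore $\|UE\|_2\le(3\beta/\alpha+2)f^2\tau_{k+1}(U)$. The factor
$e^{\nu d}$ cancels in $\beta/\alpha$, and the theorem follows.
\end{proof}

\section{Examples}\label{sec:examples}

In the examples of Sections~\ref{sub:rot}, \ref{sub:orth} and \ref{sub:law}
the algorithm selects the wrong terms. The error therefore persists even if
the $s$-values of the selected terms are recomputed optimally.

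\subsection{Nearly dependent terms that appear independent}\label{sub:rot}

For $d\ge2$, $a\ge1$ and $b=0,\dots,d-1$, let
\[
\theta_b=\frac{\pi b}d,\qquad\bv_b=(\cos\theta_b,\sin\theta_b),\qquad
\cV_{a,b}=\be_a\otimes\bv_b^{\otimes(d-1)}.
\]
Let $A$ be the matrix whose columns are the first $k$ tensors in the list
\[
\cV_{1,0},\dots,\cV_{1,d-1},\ \cV_{2,0},\dots,\cV_{2,d-1},\ \dots.
\]
In the Frobenius norm, two tensors with the same $a$ are close unless their
angles differ by about $d^{-1/2}$ or more. Their projection, as a function of
the angle, is a product of $d-1$ cosines and has $d-1$ zeros in $[0,\pi)$. It
therefore varies on the much finer scale $1/d$. The next lemma shows that $A$
is nearly singular and yet obeys the same estimate as a matrix with
orthonormal columns.

\begin{lem}\label{lem:rot}
The matrix $A$ satisfies (\ref{eq:hyp}). On the other hand,
\begin{align}
\tau_k(A)^2&\le m!\Bigl(\frac{\pi^2}{2d}\Bigr)^m\le\Bigl(\frac{5m}d\Bigr)^m
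&&\text{for }1\le m<\min\{k,d\},\label{eq:tau1}\\
\tau_k(A)^2&\le d\,2^{1-d}&&\text{for }k\ge d.\label{eq:tau2}
\end{align}
\end{lem}

\begin{proof}
Let $S$ be a sum of $d-1$ independent random signs. Since
$\cos^{d-1}\theta=\E e^{iS\theta}$, we have
\[
\Bigl\|\sum_bc_b\cV_{1,b}\Bigr\|_F^2=\E\Bigl|\sum_bc_be^{iS\theta_b}\Bigr|^2.
\]
For $c_b=(-1)^b\binom mb$ the right side is
\[
\E|1-e^{i\pi S/d}|^{2m}\le\Bigl(\frac\pi d\Bigr)^{2m}\E S^{2m}
\le\Bigl(\frac\pi d\Bigr)^{2m}\frac{(2m)!}{2^mm!}\,d^m.
\]
Dividing by $\|\bc\|_2^2=\binom{2m}m$ gives (\ref{eq:tau1}). For $k\ge d$ take
$c_b=e^{-i(d-1)\theta_b}$, noting that complex test vectors also bound the
smallest singular value of a real matrix. The sum over $b$ equals $d$ if all
the signs are positive and vanishes otherwise. Since $\|\bc\|_2^2=d$, we
obtain (\ref{eq:tau2}).

To prove (\ref{eq:hyp}), let $\bc=(c_{a,b})$ be a real unit vector, with
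$c_{a,b}=0$ for the tensors that are not columns of $A$. Contraction with
$\bg_1$ leaves the coefficients $c_b'=\sum_ac_{a,b}\ip{\bg_1}{\be_a}$, and
$\E\|\bc'\|_2^{-s}\le\mu(-s)$ by (\ref{eq:onestep}). Fix $\bg_1$. For $j\ge2$
write $\bg_j=\rho_j(\cos\phi_j,\sin\phi_j)$ and $z_j=e^{2i\phi_j}$. All the
variables $\rho_j,z_j$ are independent, each $z_j$ is uniform on the unit
circle, and
\[
\ip{\bg_j}{\bv_b}=\frac{\rho_j}2\,e^{-i\phi_j}e^{i\theta_b}
\bigl(1+z_je^{-2i\theta_b}\bigr).
\]
Hence $|\ip{\cR}{A\bc}|=|F(z_2,\dots,z_d)|\prod_{j\ge2}(\rho_j/2)$, where
\[
F=\sum_{I\subseteq\{2,\dots,d\}}\hat c_{|I|}\prod_{j\in I}z_j,\qquad
\hat c_n=\sum_{b=0}^{d-1}c_b'\,e^{i(d-1)\theta_b}e^{-2\pi inb/d}.
\]
By Parseval's identity, $\sum_{n=0}^{d-1}|\hat c_n|^2=d\,\|\bc'\|_2^2$. Thus
some coefficient of $F$ has absolute value at least $\|\bc'\|_2$.

We now follow the argument by which Mahler \cite{Mah} bounds the coefficients
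of a polynomial. Let $z$ be uniform on the unit circle. The mean
$\E|1+tz|^{-s}=\sum_n\binom{-s/2}n^2t^{2n}$ is increasing for $0\le t\le1$.
Consequently, for complex $x$ and $y$,
\[
\E|x+yz|^{-s}\le\max\{|x|,|y|\}^{-s}\,\E|1+z|^{-s}.
\]
The polynomial $F$ is affine in each variable. We integrate out the variables
one at a time, each time keeping the part that contains the large
coefficient, and obtain
\[
\E|F|^{-s}\le\|\bc'\|_2^{-s}\bigl(\E|1+z|^{-s}\bigr)^{d-1}.
\]
Finally, $\E(\rho_j/2)^{-s}\,\E|1+z_j|^{-s}=\E|\rho_j\cos\phi_j|^{-s}=\mu(-s)$.
The conditional expectation of $|\ip{\cR}{A\bc}|^{-s}$ is therefore at most
$\mu(-s)^{d-1}\|\bc'\|_2^{-s}$, and integrating over $\bg_1$ gives
(\ref{eq:hyp}).
\end{proof}

\begin{thm}\label{thm:rot}
Let $d\ge2$, $\ell\ge k\ge1$, $0<\delta<1$, $L=\log(2\ell/\delta)$ and
\[
\sigma=\exp\bigl(-5\sqrt{dL}-4L\bigr).
\]
Let $\cU$ be the CTD whose $k+1$ terms are the columns of $A$ and
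$\sigma\cV_{a,0}$, where $a$ is an index not used in $A$. Then
$0<\tau_{k+1}(U)\le\tau_k(A)$, but with probability at least $1-\delta$
randomized tensor ID has error $\|\cU-\cU_k\|_F\ge\sigma$.
\end{thm}

\begin{proof}
The columns of $A$ are linearly independent by (\ref{eq:hyp}), and the last
term is orthogonal to them. Hence $\tau_{k+1}(U)=\min\{\sigma,\tau_k(A)\}>0$.

Let $\mathbf y$ be the last column of $Y$. By Lemmas~\ref{lem:rot},
\ref{lem:smin} and \ref{lem:tails}(1), with probability at least $1-\delta$,
\[
\tau_k(Y)\ge\tau_k(\Omega A)\ge e^{\nu d-3\sqrt{dL}-2L},\qquad
\|\mathbf y\|_2\le\sigma\sqrt\ell\,e^{\nu d+\frac\pi2\sqrt{dL}}.
\]
Here $f=\sqrt{4k+1}$, so $f\sqrt\ell\le\sqrt5\,\ell<e^{2L}$ and
$\|\mathbf y\|_2<\tau_k(Y)/f$. A skeleton containing $\mathbf y$ would have
$\tau_k(Y_c)\le\|\mathbf y\|_2$, contrary to (\ref{eq:id2}). Thus the last
term is discarded, and the distance from $\cU$ to the span of the selected
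terms is $\sigma$.
\end{proof}

\begin{rem}\label{rem:over}
For $k=d$ and $\ell$ polynomial in $d$, an ID of $U$ reduces this CTD with
error $2^{-d/2}d^{\mathcal O(1)}$, whereas the randomized algorithm has error
at least $\exp(-\mathcal O(\sqrt{d\log d}))$. Even exponential oversampling
need not help. If $d\le k\le\ell\le e^{d/300}$, then Theorem~\ref{thm:rot}
with $\delta=1/4$ and (\ref{eq:tau2}) give $\Lambda\ge e^{d/25}$ for large
$d$.
\end{rem}

\subsection{Orthogonal terms}\label{sub:orth}

The second example involves no cancellation. Its large terms share all
factors but one, while its small terms have independent projections, some of
which are unusually large.

\begin{thm}\label{thm:orth}
Assume (\ref{eq:regime}), fix $0<\epsilon<1/3$, and let $D=\sqrt{d\log r}$
and $\sigma=e^{(\pi/2-3\epsilon)D}$. For the CTD
\[
\cU=\sum_{l=1}^k\sigma\,\be_l\otimes\be_1^{\otimes(d-1)}
+\sum_{l=k+1}^r\be_l^{\otimes d}
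\]
we have $\tau_{k+1}(U)=1$, but $\|\cU-\cU_k\|_F\ge\sigma$ with probability
tending to one.
\end{thm}

\begin{proof}
The terms are orthogonal, so $\tau_{k+1}(U)=1$, and omitting any of the first
$k$ terms causes an error of at least $\sigma$. It suffices to show that the
matrix $Y_1$ of the first $k$ columns of $Y$ violates (\ref{eq:id2}). Put
$\kappa=e^{\nu(d-1)}$.

We have $Y_1=\sigma\operatorname{diag}(b_1,\dots,b_\ell)Z$, where $Z$ is an
$\ell\times k$ standard normal matrix and each $b_i$ is a product of $d-1$
independent standard normal variables. By Lemma~\ref{lem:tails}(1), the
expected number of rows with $|b_i|>\kappa e^{\epsilon D}$ is at most
$\ell r^{-4\epsilon^2/\pi^2}=o(k)$. With probability tending to one there are
fewer than $k$ such rows, and $\|Z\|_F\le r^2$. Replacing these rows by zeros
is a perturbation of rank less than $k$. Hence
\begin{equation}
\tau_k(Y_1)\le r^2\kappa\,e^{(\pi/2-2\epsilon)D}.\label{eq:Y1}
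\end{equation}

Let $Y_2$ consist of the first $k$ rows and the last $r-k$ columns of $Y$.
Its entries are independent. Fix one row $\xi$ and write its entries as
$\xi_l=G_l\eta_l$, where $G_l$ is standard normal and $\eta_l$ is the product
of the other $d-1$ factors. Let $\beta=\kappa e^{(\pi/2-\epsilon)D}$. By
(\ref{eq:mdp}),
\[
\Pr\{|\eta_l|\ge\beta\}=r^{-(1-2\epsilon/\pi)^2+o(1)}\ge r^{c-1}
\]
for some $c=c(\epsilon)>0$ and all large $d$.

Condition on the other rows of $Y_2$, and let $\Pi$ be the orthogonal
projector onto the complement of their span. Since
$\operatorname{tr}(I-\Pi)<k$, at least $r-k-3k/2\ge r/6$ indices $l$ have
$\Pi_{ll}\ge1/3$. Except with probability $\exp(-r^c/6)$, one of them also
has $|\eta_l|\ge\beta$. Given all the numbers $\eta_{l'}$, the coordinate
$(\Pi\xi)_l$ is then a centered normal variable with standard deviation at
least $\beta/3$. Therefore
\[
\Pr\{\|\Pi\xi\|_2\le\beta/r^2\}\le\exp(-r^c/6)+3/r^2.
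\]
A union bound over the $k$ rows and (\ref{eq:nsm}) show that, with
probability tending to one, $\tau_k(Y)\ge\tau_k(Y_2)\ge\beta/r^3$. Together
with (\ref{eq:Y1}), this gives
$\tau_k(Y)\ge r^{-5}e^{\epsilon D}\tau_k(Y_1)$. Since $\log r=o(D)$, the
factor $r^{-5}e^{\epsilon D}$ exceeds $f$ for large $d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $D=\sqrt{d\log r}$. Under (\ref{eq:regime}) we have $\ell\le r$,
$\log r=o(D)$ and $D=o(d)$. Theorem~\ref{thm:upper} with $\delta=1/2$ gives
\begin{align}
\log\Lambda&\le\log H(d,k)+\frac\pi2\sqrt{d\log(6\ell r)}+3\sqrt{d\log(6k)}
+o(D)\quad\text{if }k\le d,\label{eq:u1}\\
\log\Lambda&\le\frac d2\log(2e^\gamma)+\mathcal O(D)\quad\text{for all }k.
\label{eq:u2}
\end{align}
Theorem~\ref{thm:orth}, and Theorem~\ref{thm:rot} with $\delta=1/4$, give
\begin{equation}
\log\Lambda\ge\Bigl(\frac\pi2-o(1)\Bigr)D,\qquad
\log\Lambda\ge-\log\tau_k(A)-\mathcal O(D).\label{eq:l}
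\end{equation}

Let $T=k_*\log(ed/k_*)$, so that $T\le d$. We have $\log H(d,k)=\mathcal O(T)$
for $k\le d$, and $T=d$ for $k\ge d$. Thus $\log\Lambda=\mathcal O(D+T)$. For
$k\ge2$, (\ref{eq:tau1}) with $m=\min\{k-1,\lfloor d/20\rfloor\}$ shows that
$-\log\tau_k(A)\ge cT$ with an absolute constant $c>0$. For $k=1$ we have
$T=o(D)$. A suitable convex combination of the two inequalities in
(\ref{eq:l}) now gives $\log\Lambda\ge c'(D+T)$. This proves (\ref{eq:main}).
The criterion for $\Lambda=e^{o(d)}$ follows, since $T=o(d)$ if and only if
$k=o(d)$.

In case (1) we have $k\le d$ for large $d$, $\log H(d,k)=o(D)$ and
$\log(6\ell)=o(\log r)$. Hence (\ref{eq:u1}) matches the first inequality in
(\ref{eq:l}). In case (2) both $k$ and $d/k$ tend to infinity, so that
$\log H(d,k)=(1/2+o(1))k\log(d/k)$. The second inequality in (\ref{eq:l}) and
(\ref{eq:tau1}) with $m=k-1$ give the matching lower bound. Case (3) follows
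from (\ref{eq:u2}), (\ref{eq:l}) and (\ref{eq:tau2}). \qed

\begin{rem}
Theorem~\ref{thm:main} remains true if $f$ in (\ref{eq:id1}) and
(\ref{eq:id2}) is multiplied by a fixed power of $r$. One only has to divide
$\sigma$ in Theorem~\ref{thm:rot} by this power and to increase $C$ in
Theorem~\ref{thm:upper}. This covers the computation of the ID of $Y$ after a
further multiplication by an $\ell\times\ell$ Gaussian matrix, as in
\cite[Algorithm~2]{BBB}. Indeed, that step multiplies $f$ by the condition
number of the Gaussian matrix, which is at most a fixed power of $r$ with
probability tending to one.
\end{rem}

\subsection{Other distributions}\label{sub:law}

For Gaussian probes, Theorem~\ref{thm:upper} bounds the loss on a CTD with
two terms by $e^{o(d)}$ whenever $\ell=e^{o(d)}$. This property characterizes
the normal distribution.

\begin{thm}\label{thm:law}
Suppose that the factors of the probes have independent entries with the law
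of $X$, where this law does not depend on $d$, $\E X=0$, $\E X^2=1$ and
$\E\log|X|>-\infty$. If $X$ is not normal, then there are $c>0$, an integer
$M$ and CTDs with two terms and $M_1=\dots=M_d=M$ for which randomized tensor
ID with $k=1$ and $\ell=e^{o(d)}$ gives
\[
\|\cU-\cU_1\|_F\ge e^{cd}\,\tau_2(U)>0
\]
with probability tending to one as $d\to\infty$.
\end{thm}

\begin{proof}
Let $\bx$ be a vector of independent copies of $X$. For a unit vector $\bu$
with any finite number of entries, set
$h(\bu)=\E\log|\ip{\bx}{\bu}|\in[-\infty,0]$.

We first show that $h$ is not constant. Suppose that it is, so that it equals
the finite number $h(\be_1)$. For orthonormal $\bu,\bv$ write
$(\ip{\bx}{\bu},\ip{\bx}{\bv})=\rho(\cos\phi,\sin\phi)$. Then $\E\log\rho$ is
finite, and $\E\log|\cos(\phi-\theta)|$ does not depend on $\theta$. In view
of the Fourier series
\[
\log|\cos t|=-\log2+\sum_{n\ge1}\frac{(-1)^{n+1}}n\cos2nt,
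\]
we have $\E e^{2in\phi}=0$ for all $n\ge1$. Thus $\phi$ is uniform modulo
$\pi$, and $|\ip{\bx}{\bu}/\ip{\bx}{\bv}|$ has the law of $|G/G'|$, where
$G'$ is an independent standard normal variable.

Let $\bu$ be supported on the first two coordinates, and let $\bv$ have equal
entries on the next $n$ coordinates and zeros elsewhere. Letting
$n\to\infty$, the central limit theorem shows that
$\log|\ip{\bx}{\bu}|-\log|G'|$ has the law of $\log|G|-\log|G'|$. The
characteristic function $2^{it/2}\Gamma((1+it)/2)/\sqrt\pi$ of $\log|G'|$ has
no zeros. Hence $|\ip{\bx}{\bu}|$ has the law of $|G|$, and the
characteristic function $\chi$ of $X$ satisfies
\[
\operatorname{Re}\bigl(\chi(s)\chi(t)\bigr)=e^{-(s^2+t^2)/2}.
\]
Setting $t=0$ gives $\operatorname{Re}\chi(s)=e^{-s^2/2}$, and then setting
$t=s$ gives $\operatorname{Im}\chi(s)=0$. So $X$ is normal, a contradiction.

We can therefore choose unit vectors $\bu,\bv\in\R^M$ and real numbers $a,b$
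with $h(\bu)<a<b<h(\bv)$. Let
\[
\cU=\sigma\,\bu^{\otimes d}+\bv^{\otimes d},\qquad\sigma=e^{(b-a)d/2}.
\]
For large $K$, the variable $\max\{\log|\ip{\bx}{\bu}|,-K\}$ has mean less
than $a$ and a finite moment generating function near zero. By Chernoff's
bound, a projection of $\bu^{\otimes d}$ exceeds $e^{ad}$ in absolute value
with exponentially small probability. Hence, with probability tending to one,
the first column of $Y$ has norm at most $\sqrt\ell\,e^{(a+b)d/2}$. By the
law of large numbers, with probability tending to one the second column has
norm at least $e^{bd}$. Then (\ref{eq:id2}) forces the second term to be
selected. Since $\bu\ne\pm\bv$, the error is at least
$\sigma(1-\ip{\bu}{\bv}^{2d})^{1/2}\ge\sigma/2$ for large $d$, while
$0<\tau_2(U)\le1$.
\end{proof}

\begin{rem}
Theorem~\ref{thm:law} covers the uniform and Bernoulli distributions used in
\cite{BBB}. The remaining choice there, $X=\operatorname{sign}(G)|G|^{1/d}$,
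depends on $d$ but fails in the same way. Take $\bv=\be_1$ and
$\bu=(\be_1+\be_2)/\sqrt2$. The absolute value of a projection of
$\bv^{\otimes d}$ tends to $e^\nu$ in probability. Since
$\E|\ip{\bx}{\bu}|\to2^{-1/2}<3/4$, that of $\bu^{\otimes d}$ exceeds
$(4/5)^d$ with probability at most $(15/16)^d$ for large $d$. The last part
of the proof then applies with $a=\log(4/5)$ and $b=a/2$.
\end{rem}

\subsection{A limitation of all real rank-one projections}

Finally, we show that the distortion behind the example of
Section~\ref{sub:rot} cannot be removed by correlating, reweighting or
otherwise designing the probes, as long as they are real, have rank one and
are chosen independently of the input.

\begin{thm}\label{thm:any}
Let $2\le k\le d$, $M_j\ge2$ for all $j$, and $0<\delta<1$. Let $\Omega$ be a
random matrix whose $\ell$ rows are nonzero real rank-one tensors with an
arbitrary joint distribution, and set $L=\log(2\ell/\delta)$. Then there are
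$k$ fixed rank-one tensors, and unit tensors $\cS$ and $\cT$ in their span,
such that with probability at least $1-\delta$,
\[
\|\Omega\cT\|_2\ge\Bigl(\frac d{5k}\Bigr)^{(k-1)/2}e^{-5\sqrt{dL}-2L}\,
\|\Omega\cS\|_2>0.
\]
\end{thm}

\begin{proof}
Take the matrix $A$ of Section~\ref{sub:rot}, padding the factors with zeros.
Let $\cS_0$ be its first column, and let $\cT_0=A\bc$, where $\bc$ is a unit
vector with $\|A\bc\|_2=\tau_k(A)$. By Lemmas~\ref{lem:rot} and
\ref{lem:tails}, a Gaussian probe satisfies
\begin{equation}
|\ip{\cR}{\cT_0}|\ge e^{-5\sqrt{dL}-2L}\,|\ip{\cR}{\cS_0}|>0\label{eq:row}
\end{equation}
with probability at least $1-2e^{-L}$. This event depends only on the
directions $\bg_j/\|\bg_j\|_2$.

Let $O=\bigotimes_jO_j$, where the $O_j$ are independent Haar distributed
orthogonal matrices, independent of $\Omega$. For fixed $\Omega$, the factors
of any one row of $\Omega O$ have independent uniform directions. By a union
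bound, all $\ell$ rows of $\Omega O$ satisfy (\ref{eq:row}) with probability
at least $1-\delta$. By Fubini's theorem, the same is true for some fixed $O$
and random $\Omega$. Set $\cS=O\cS_0$ and $\cT=O\cT_0/\tau_k(A)$. These unit
tensors lie in the span of the $k$ columns of $OA$, which have rank one. It
remains to sum the squares of (\ref{eq:row}) over the rows and to use
(\ref{eq:tau1}) with $m=k-1$.
\end{proof}

Conversely, Lemma~\ref{lem:tails}(1), Lemma~\ref{lem:smin} and
Corollary~\ref{cor:key}, applied to an orthonormal basis, show that
$\ell\ge k$ Gaussian probes distort any fixed span of $k\le d$ rank-one
tensors by at most $H(d,k)\exp(\mathcal O(\sqrt{dL}+L))$ with probability
$1-\delta$. In the range of Theorem~\ref{thm:main}(2), the logarithm of their
distortion is thus optimal to leading order among all real rank-one sketches
with the same number of rows. Theorem~\ref{thm:any} concerns distortion only.
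Whether dependent real probes can reduce the error of tensor ID in spite of
this distortion remains open.

\section*{Acknowledgements}

Two further ideas come from earlier work. The cancellation behind
(\ref{eq:tau2}) is of the same kind as in the short separated representations
of $\sin(x_1+\dots+x_d)$ found in \cite{BM02,MM}. The passage from Cauchy
ratios to normality in the proof of Theorem~\ref{thm:law} is in the spirit of
Kotlarski's characterization \cite{Kot}.

\end{document}
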